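\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{Tree Tensor Network Reservoirs:\\ The Sharp Threshold for the Echo State Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the tensor scale at which a large random tree tensor network reservoir loses the echo state property (ESP). Sasaki, Chen and Sogabe introduced this model and obtained the asymptotic stability boundary $\sigma_T=\sqrt2$ from averages over the tensors. We prove that, for every bond dimension $\chi\ge2$, the threshold for an individual reservoir is
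\[
\sigma_c(\chi)=\sqrt{\chi}\,e^{-\psi(\chi/2)/2},
\]
where $\psi$ is the digamma function. This value exceeds $\sqrt2$ and tends to it as $\chi\to\infty$. For a tree with $N$ leaves and fixed input dimension, the following holds with high probability outside a window of width $O(\sqrt{\log N/N})$, uniformly in $\chi$. Below $\sigma_c$, every initial state is forgotten exponentially fast under every input. Above $\sigma_c$, the ESP fails for every input whose drive stays below $(\sigma_T/\sigma_c)^{N/2}$, and each such input admits at least $(N/64)^n$ responses that can be distinguished within $n$ steps. In particular, large trees with bounded inputs have no second ESP phase at large $\sigma_T$.
\end{abstract}

\section{Introduction}

In reservoir computing (RC), a fixed random dynamical system is driven by a time series and only a linear readout is trained \cite{Jaeger,Maass}. The readout is meaningful when the reservoir state is a function of the input history. This requirement is the echo state property (ESP) \cite{Jaeger,Yildiz,Manjunath}. It is commonly studied through contraction conditions, which are only sufficient, or through mean-field and Lyapunov calculations, which describe small perturbations of typical trajectories \cite{Massar,Wainrib}.

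Tensor networks supply a structured family of random reservoirs. Following work on matrix product states \cite{Sato}, Sasaki, Chen and Sogabe \cite{SCS} introduced Tree Tensor Network Reservoir Computing (TTN-RC). For a tree with $N$ leaves and tensor scale $\sigma_T$, they derived the expected contraction rate
\begin{equation}\label{eq:C}
C=\frac{\pi N}{8\sqrt2}\Bigl(\frac{\sigma_T}{\sqrt2}\Bigr)^{N-1}.
\end{equation}
They showed that the boundary $C=1$ and two other indicators converge to $\sigma_T=\sqrt2$, independently of the bond dimension $\chi$. As they point out, these indicators are not guarantees for a given reservoir. The rate $C$ controls one step from two states chosen independently of the tensors, whereas the dynamics reuses the same tensors at every step. Nor does $C>1$ imply instability, and their simulations show a second region of small ESP index at large $\sigma_T$. Later papers study another tensor-network reservoir on benchmarks \cite{Sakai} and the Gaussian limits of random matrix product states \cite{Wang}. We know of no earlier proof that a large TTN reservoir has the ESP up to a critical scale and loses it beyond that scale.

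Here we prove such a result. The critical scale is set by the typical growth of a product of Gaussian factors. The digamma formula for this growth, and its difference from the mean growth, are classical for random matrix products \cite{Cohen}. They also appear in deep networks of finite width \cite{Hanin,Caesar}. That calculation concerns one fixed state. Our task is to pass from one state to all trajectories under all inputs, on both sides of the transition.

For large $N$, fixed input dimension and any $\chi\ge2$, we establish the following with high probability.
\begin{itemize}
\item \textbf{Realized contraction rate:} on a set that contains every state after one step, the analogue of \eqref{eq:C} for the sampled reservoir is $(\sigma_T/\sigma_c)^{N-1}e^{O(\sqrt{N\log N})}$.
\item \textbf{ESP below $\sigma_c$:} the ESP holds for all inputs at once. For fixed $\chi$ this includes an interval of scales on which $C$ is exponentially large.
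\item \textbf{Failure above $\sigma_c$:} the ESP fails for all inputs up to an exponentially large amplitude, and the number of distinguishable responses grows by a factor of at least $N/64$ per step.
\item \textbf{Uniform sharpness:} the two regimes are separated by a window of width $O(\sqrt{\log N/N})$, however $\chi$ depends on $N$.
\end{itemize}

Section~\ref{sec:methods} defines the model and describes the approach. Section~\ref{sec:results} states the results, Section~\ref{sec:discussion} compares them with the averaged theory, and Section~\ref{sec:conclusion} concludes. The appendices contain the proofs.

\section{Methods}\label{sec:methods}

\subsection{The tree tensor network reservoir}

We use the model of \cite{SCS} and write $N=2^L$ for the size of one tree, denoted there by $\tilde N_x$. Leaf $j$ of a complete binary tree has output
\[
\phi(x_j)=\bigl(\cos\tfrac{\pi x_j}{2},\ \sin\tfrac{\pi x_j}{2}\bigr)\in\R^2 .
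\]
An internal node $v$ whose children have outputs $h\in\R^d$ and $h'\in\R^{d'}$ has output $T_v(h\otimes h')$. The output dimension is $N$ at the root and $\chi$ at the other internal nodes. All entries of the matrices $T_v$ are independent, with law $\mathcal N(0,\sigma_T^2/(dd'))$. We compare different values of $\sigma_T$ by rescaling a single sample.

Let $g(x)$ be the output of the root. For an input $u(t)\in\R^{N_u}$, the state $x(t)\in[0,1]^N$ evolves by
\begin{equation}\label{eq:dyn}
x(t+1)=f(y(t)),\qquad y(t)=g(x(t))+Wu(t),
\end{equation}
where $f(y)=1/(1+e^{-y})$ acts on each coordinate. The matrix $W\in\R^{N\times N_u}$ is arbitrary and fixed. Random input weights independent of the tensors are covered by conditioning. The hierarchical ensemble consists of $M$ independent trees that receive the same input.

\subsection{Stability criteria}

A \emph{response} to an input $(u(t))_{t\in\Z}$ is a solution $(x(t))_{t\in\Z}$ of \eqref{eq:dyn}. Two versions of the ESP for a given input are in use. The first asks that there be exactly one response \cite{Jaeger,Manjunath}. The second, used in \cite{SCS}, asks that $\|x(t)-x'(t)\|\to0$ as $t\to\infty$ for every pair of initial states. When we say that the ESP holds, both versions hold. When we say that it fails, both fail. Unmarked norms are Euclidean norms or the associated operator norms.

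\subsection{Theoretical approach}\label{sec:approach}

Let $\psi=\Gamma'/\Gamma$, and put
\begin{equation}\label{eq:sc}
\tau^2=\tfrac12e^{-\psi(\chi/2)},\qquad
\sigma_c=\sigma_c(\chi)=\sqrt{2\chi}\,\tau=\sqrt\chi\,e^{-\psi(\chi/2)/2}.
\end{equation}
With this choice, the logarithm of the norm of a vector of $\chi$ independent $\mathcal N(0,\tau^2)$ variables has mean zero. Rescale each non-root matrix to a matrix $G_v$ with entries of variance $\tau^2$. Rescale the root to a standard Gaussian matrix $A\in\R^{N\times\chi^2}$. Let $z(x)$ be the tensor product of the two vectors entering the root of the rescaled network. There are $N/2$ first-layer nodes and $N/2-2$ other internal nodes below the root, so
\begin{equation}\label{eq:lambda}
g=\lambda\hat g,\qquad \hat g=Az,\qquad
\lambda=\Bigl(\frac{\sigma_T}{2\tau}\Bigr)^{N/2}\Bigl(\frac{\sigma_T}{\chi\tau}\Bigr)^{N/2-2}\frac{\sigma_T}{\chi}
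=\frac{\sigma_c}{2}\Bigl(\frac{\sigma_T}{\sigma_c}\Bigr)^{N-1}.
\end{equation}
The map $\hat g$ does not depend on $\sigma_T$.

Every activation potential $y(t)$, and every segment between two such potentials, lies in
\[
\mathcal Y=\{A(a\otimes b+a'\otimes b')+Wu:\ a,b,a',b'\in\R^\chi,\ u\in\R^{N_u}\}.
\]
We define the \emph{realized contraction rate} by
\[
C_*=\tfrac14\sup_{y\in\mathcal Y}\|Dg(f(y))\| .
\]
Since $0<f'\le1/4$, any two solutions with the same input satisfy
\begin{equation}\label{eq:contract}
\|y(t+1)-y'(t+1)\|\le C_*\|y(t)-y'(t)\| .
\end{equation}
The set $\mathcal Y$ has only $4\chi+N_u$ parameters. This is analogous to the latent description of low-rank recurrent networks; see \cite{Jeon} for its use in RC. We reduce the supremum over $\mathcal Y$ to finitely many points using Warren's sign-pattern bound \cite{Warren,GJ} and the construction of norming sets from Fekete points \cite{BBCL,AP}.

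Above the threshold we follow the edges of the cube $[0,1]^N$. One step stretches a suitable edge along a path of at least $N/4$ edges. Sign symmetries of the tensors, similar to the gauge transformations of spin glasses \cite{Nishimori}, show that many of these edges are stretched again. We then construct responses by the covering argument of one-dimensional dynamics \cite{BGMY}. Interval dynamics has also been used to prove chaos in random recurrent networks with a scalar state and no input \cite{CPSS}.

\section{Results}\label{sec:results}

\subsection{The threshold for one tree}

\begin{theorem}\label{thm:main}
There are absolute constants $K,c>0$ with the following property. Let $N=2^L\ge4$, $\chi\ge2$, $N_u\ge1$, $W\in\R^{N\times N_u}$, and
\begin{equation}\label{eq:eps}
K\sqrt{\frac{N_u\log N}{N}}\le\eps\le1 .
\end{equation}
With probability at least $1-e^{-c\eps^2N}$, the following statements hold simultaneously for all $\sigma_T>0$.
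\begin{enumerate}
\item[(a)] The realized contraction rate satisfies
\[
\bigl|\log C_*-(N-1)\log(\sigma_T/\sigma_c)\bigr|\le\eps N/20 .
\]
\item[(b)] If $\sigma_T\le\sigma_ce^{-\eps}$, the ESP holds for every input. For all initial states and all $t\ge1$,
\[
\|x(t)-x'(t)\|\le e^{2N-\eps N(t-1)/2}\,\|x(0)-x'(0)\| .
\]
\item[(c)] If $\sigma_T\ge\sigma_ce^{\eps}$, the ESP fails for every input with
\begin{equation}\label{eq:input}
\sup_t\|Wu(t)\|_\infty\le(\sigma_T/\sigma_c)^{N/2}.
\end{equation}
More precisely, each such input has two responses with $\|x(t)-x'(t)\|\ge\sqrt N/6$ for all $t\in p\Z$, for some integer $p\ge1$. For every $n\ge1$ it also has at least $(N/64)^n$ responses, any two of which are at distance at least $1/2$ at some time in $\{1,\dots,n\}$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) are proved in Appendix~\ref{app:below}, and part (c) in Appendices~\ref{app:edges} and~\ref{app:above}. The exceptional event does not depend on the input, so the input may be chosen with knowledge of the tensors. Some restriction such as \eqref{eq:input} is necessary: a sufficiently large drive in every coordinate saturates $f$ and makes the update a contraction.

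\subsection{The phase boundary and the hierarchical ensemble}

The inequalities $1/(2x)<\log x-\psi(x)<1/x$ give
\begin{equation}\label{eq:scbounds}
\sqrt2\,e^{1/(2\chi)}<\sigma_c(\chi)<\sqrt2\,e^{1/\chi}.
\end{equation}
We therefore set $\sigma_c(\infty)=\sqrt2$. Table~\ref{tab:sc} lists some values.

\begin{table}[ht]
\centering
\begin{tabular}{c|cccccc}
$\chi$&2&4&10&16&64&$\infty$\\\hline
$\sigma_c(\chi)$&1.887&1.619&1.489&1.460&1.425&1.414
\end{tabular}
\caption{The critical scale \eqref{eq:sc}.}\label{tab:sc}
\end{table}

\begin{corollary}
Fix $\sigma_T$, $N_u$ and a bounded set $U\subset\R^{N_u}$. Consider an ensemble of $M$ trees of size $N$, with input weights in $[-1,1]$. Let $N\to\infty$ with $\log M=o(N)$ and $\chi\to\chi_\infty\in\{2,3,\dots,\infty\}$. If $\sigma_T<\sigma_c(\chi_\infty)$, then with probability tending to one the ESP holds for every input. If $\sigma_T>\sigma_c(\chi_\infty)$, then with probability tending to one it fails for every input with values in $U$.
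\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with a small fixed $\eps$ and take a union bound over the trees. The ensemble has the ESP exactly when each tree has it. In the second case, \eqref{eq:input} holds for large $N$.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Expected and realized contraction}

The value $\sqrt2$ of \cite{SCS} is the limiting ESP threshold precisely when $\chi\to\infty$. At fixed $\chi$ and $\sqrt2<\sigma_T<\sigma_c$, the rate $C$ grows exponentially in $N$, while $C_*$ decays exponentially with high probability. The second moments behind $C$ are then carried by rare samples.

The restriction to $\mathcal Y$ is essential for reaching $\sigma_c$ with a bound on $Dg$. To see this, fix $\chi$ and select the longest of the four columns of each first-layer matrix $G_v$. This defines a corner $s\in\{0,1\}^N$ that is independent of the higher layers. Let $\Delta>0$ be the mean logarithm of the norm of a selected column. The factorization in Appendix~\ref{app:prelim} and the law of large numbers give $N^{-1}\log\|\hat g(s)\|\to\Delta/2$ in probability. Also $g(s)=\pm\frac2\pi\partial_1g(s')$, where $s'$ is $s$ with its first bit flipped. Thus, for $\sigma_ce^{-\Delta/2}<\sigma_T<\sigma_c$, the Lipschitz constant of $g$ on the cube is exponentially large although the ESP holds.

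\subsection{The regime of large tensor scale}

In \cite{SCS}, both the mean-field contraction constant and the measured ESP index become small again at large $\sigma_T$. The first quantity concerns infinitesimal perturbations, and the second concerns a few pairs of initial states. Theorem~\ref{thm:main}(c) shows that, in large trees, smallness of these quantities cannot be read as a return of the ESP. The theorem does not say how often two randomly initialized solutions merge. Its constants are also far from optimal, so it gives no numerical guarantee at the simulated sizes $N\le256$.

\section{Conclusion}\label{sec:conclusion}

Large TTN reservoirs with $\chi\ge2$ and bounded inputs of fixed dimension have a single ESP transition, located at $\sigma_c(\chi)$ up to a vanishing window. Its location depends on the bond dimension and does not depend on the input signal. It remains open to describe the probability of the ESP inside the window, and to find the corresponding threshold for matrix product state reservoirs, whose depth is linear in $N$.

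\appendix

\section{Statistics of the rescaled network}\label{app:prelim}

Throughout the appendices we assume \eqref{eq:eps} with $K$ sufficiently large. This forces $N$ to exceed any prescribed absolute constant, which we use without further comment. Constants in $O(\cdot)$ are absolute, and $\one_j$ is the $j$th coordinate vector. Put
\[
\delta=\log(\sigma_T/\sigma_c),\qquad \mu=e^{-\eps N/40}\le N^{-200}.
\]
By \eqref{eq:lambda} and \eqref{eq:scbounds}, $0.7\le\lambda e^{-(N-1)\delta}\le1.2$. An event is \emph{negligible} if its probability is at most $e^{-c\eps^2N}$ for some absolute $c>0$. A union of a bounded number of negligible events is negligible. None of the events that we exclude depends on $\sigma_T$ or on the input.

We use the following form of Warren's theorem \cite{Warren,GJ}. If $m\ge D$, then $m$ real polynomials of degree at most $d$ in $D$ variables realize at most
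\begin{equation}\label{eq:warren}
(8edm/D)^D
\end{equation}
sign patterns in $\{-,0,+\}^m$. If $m<D$, there are trivially at most $3^D$.

\subsection{Products of Gaussian factors}

Let $Y_k$ denote the logarithm of the norm of a vector of $k$ independent $\mathcal N(0,\tau^2)$ variables. Suppose that $G$ has $\chi$ rows and independent $\mathcal N(0,\tau^2)$ entries, and that $w,w'$ are fixed and linearly independent. Then
\begin{equation}\label{eq:onestep}
\log\frac{\|Gw\|}{\|w\|}\overset{d}{=}Y_\chi,\qquad
\log\frac{\dist(Gw',\R Gw)}{\dist(w',\R w)}\overset{d}{=}Y_{\chi-1}.
\end{equation}
The second identity holds because $G$ maps the component of $w'$ orthogonal to $w$ to a vector independent of $Gw$.

These laws do not depend on $w,w'$, so independent matrices applied in succession contribute independent terms. Norms also multiply under tensor products. Revealing the tree from the leaves upwards, we see that for each fixed $x\in\R^N$, the variable $\log\|z(x)\|$ is a sum of $N-2$ independent copies of $Y_\chi$.

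\begin{lemma}\label{lem:tail}
We have $\Ex Y_\chi=0$ and $\Ex Y_{\chi-1}\ge-\log2$. If $X$ is a sum of at most $n$ independent variables, each distributed as $Y_\chi$ or $Y_{\chi-1}$, then
\[
\Pb(|X-\Ex X|\ge r)\le2e^{-\chi r^2/(20n)}\qquad(0\le r\le n).
\]
\end{lemma}

\begin{proof}
We have $\Ex e^{\alpha Y_k}=(2\tau^2)^{\alpha/2}\Gamma(\frac{k+\alpha}2)/\Gamma(\frac k2)$, so $\Ex Y_k=\frac12(\psi(\frac k2)-\psi(\frac\chi2))$. Concavity of $\psi$ gives $\Ex Y_{\chi-1}\ge\frac12(\psi(\frac12)-\psi(1))=-\log2$.

Let $k\in\{\chi-1,\chi\}$ and $|\alpha|\le k/2$. Since $\psi'(x)\le x^{-1}+x^{-2}$, the second derivative of $\log\Ex e^{\alpha Y_k}$ is at most $5/k\le10/\chi$. Hence $\log\Ex e^{\alpha(X-\Ex X)}\le5n\alpha^2/\chi$ for $|\alpha|\le\chi/4$. Apply Markov's inequality with $\alpha=\pm\chi r/(10n)$.
\end{proof}

For $n=N$ and $r=\log(1/\mu)$, the bound is $2e^{-\chi\eps^2N/32000}$. By \eqref{eq:eps},
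\begin{equation}\label{eq:union}
\text{a union of $N^{O(\chi N_u)}$ events of this probability is negligible.}
\end{equation}
The factor $\chi$ in the tail matches the factor $\chi$ in the number of events. This is why the window is uniform in $\chi$.

\subsection{A crude global bound}

Write $\Phi(x)=\bigotimes_j\phi(x_j)$. Then $\hat g(x)=\Psi\Phi(x)$, where the columns of $\Psi$ are the vectors $\hat g(s)$, $s\in\{0,1\}^N$. Since $\chi\tau^2=\sigma_c^2/2\le e$,
\[
\Ex\|\Psi\|_\HS^2=2^NN(\chi\tau^2)^{N-2}\le N(2e)^N .
\]
The vectors $\partial_j\Phi(x)=\frac\pi2\Phi(x+\one_j)$ are orthogonal and have norm $\pi/2$. By Markov's inequality, outside an event of probability $e^{-N}$,
\begin{equation}\label{eq:crude}
\|\Psi\|\le e^{2N},\qquad \|g(x)-g(x')\|\le\tfrac\pi2\lambda e^{2N}\|x-x'\|\quad\text{for all }x,x'.
\end{equation}

\section{The echo state property below the threshold}\label{app:below}

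\begin{lemma}\label{lem:norming}
Let $P:\R^D\to\R^N$ be a polynomial map of degree at most two, and let $\mathcal X=f(P(\R^D))$. There is a set $\mathcal X_0\subset\mathcal X$ of at most $N^{O(D)}$ points such that every matrix $\Lambda$ with $2^N$ columns satisfies
\[
\sup_{x\in\mathcal X}\|\Lambda\Phi(x)\|\le N^5\max_{x\in\mathcal X_0}\|\Lambda\Phi(x)\|+e^{-3N}\|\Lambda\| .
\]
\end{lemma}

\begin{proof}
We first approximate $\phi\circ f$. A function that is analytic and bounded by $b$ inside the Bernstein ellipse of parameter $\rho>1$ of an interval is, on that interval, within $2b\rho^{-k}/(\rho-1)$ of a polynomial of degree $k$ \cite[Theorem 8.2]{Trefethen}. Both components of $\phi\circ f$ are analytic and bounded on the strip $|\operatorname{Im}y|\le1$. This strip contains the ellipse of parameter $1+1/(5N)$ of $[-5N,5N]$. Thus a vector polynomial of degree $N^3$ approximates $\phi\circ f$ on this interval within $e^{-4N}$.

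Extend it by the constant $\phi(0)$ on the left and $\phi(1)$ on the right. The resulting function $\tilde\phi$ is within $e^{-4N}$ of $\phi\circ f$ on all of $\R$. Therefore $\tilde\Phi(w)=\bigotimes_j\tilde\phi(P_j(w))$ satisfies
\begin{equation}\label{eq:approx}
\|\tilde\Phi(w)-\Phi(f(P(w)))\|\le(1+e^{-4N})^N-1\le2Ne^{-4N}.
\end{equation}
By \eqref{eq:warren}, the signs of the polynomials $P_j\pm5N$ divide $\R^D$ into $N^{O(D)}$ nonempty sets $\Omega$. On each of them, $\tilde\Phi$ is bounded and equals a polynomial of degree at most $n=2N^4$.

Fix $\Omega$. Let $\mathcal P$ be the space of bounded functions on $\Omega$ that are restrictions of polynomials of degree at most $nD$. Its dimension $m$ is at most $\binom{nD+D}{D}\le(e(n+1))^D$. Take a basis $q_1,\dots,q_m$. Choose $w_1,\dots,w_m\in\Omega$ so that $|\det(q_i(w_k))|$ is at least half of its supremum, which is finite and positive. By Cramer's rule, the Lagrange basis at these points is bounded by $2$. Hence
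\[
\sup_\Omega|q|\le2m\max_k|q(w_k)|\qquad(q\in\mathcal P).
\]
Apply this to $q=\langle\zeta,\Lambda\tilde\Phi\rangle^D$ for unit vectors $\zeta$, and take $D$th roots. Since $(2m)^{1/D}\le2e(n+1)\le N^5$, we obtain $\sup_\Omega\|\Lambda\tilde\Phi\|\le N^5\max_k\|\Lambda\tilde\Phi(w_k)\|$.

Let $\mathcal X_0$ consist of the points $f(P(w_k))$ for all $\Omega$. Using \eqref{eq:approx} on both sides proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We choose $P$ so that $\mathcal X\supset f(\mathcal Y)$ and, outside a negligible event,
\begin{equation}\label{eq:root}
\|Az(x+\one_j)\|\le N^2\|z(x+\one_j)\|\qquad(x\in\mathcal X_0,\ 1\le j\le N).
\end{equation}
If $\chi<N$, condition on $A$ and let $P$ be the parametrization of $\mathcal Y$, with $D=4\chi+N_u$. The variable $\|A\|_\HS^2$ is chi-square with at most $N^3$ degrees of freedom. It exceeds $N^4$ with probability at most $e^{-N^2}$, which gives \eqref{eq:root}. If $\chi\ge N$, let $P$ be the identity of $\R^N$. Then $\mathcal X_0$ is deterministic and has $N^{O(N)}$ points. Each ratio $\|Az\|^2/\|z\|^2$ is chi-square with $N$ degrees of freedom, and the same tail bound and a union bound give \eqref{eq:root}.

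In both cases $D\le5\chi N_u$, and $\mathcal X_0$ is chosen independently of $z$. By Lemma~\ref{lem:tail} and \eqref{eq:union}, outside a negligible event, $\|z(x+\one_j)\|\le\mu^{-1}$ for all $x\in\mathcal X_0$ and all $j$.

We have $\Phi(x+\one_j)=O_j\Phi(x)$ for a fixed orthogonal matrix $O_j$. Lemma~\ref{lem:norming} with $\Lambda=\Psi O_j$, together with \eqref{eq:crude}, gives
\[
\sup_{x\in\mathcal X}\|\partial_j\hat g(x)\|\le\tfrac\pi2(N^7\mu^{-1}+1).
\]
Consequently $C_*\le\frac\pi8\lambda\sqrt N(N^7\mu^{-1}+1)\le e^{(N-1)\delta}\mu^{-2}$.

For the lower bound, note that $0\in\mathcal Y$ and put $x=f(0)+\one_1$. Outside a negligible event, $\|z(x)\|\ge\mu$ and $\|Az(x)\|\ge\|z(x)\|$. Then $C_*\ge\frac\pi8\lambda\mu\ge e^{(N-1)\delta}\mu^2$. Since $\mu^2=e^{-\eps N/20}$, part (a) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
If $\delta\le-\eps$, then $C_*\le e^{-\eps N/2}$ and $\lambda\le1.2$. By \eqref{eq:contract} and \eqref{eq:crude},
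\[
\|x(t)-x'(t)\|\le\tfrac14C_*^{t-1}\|g(x(0))-g(x'(0))\|\le e^{2N}C_*^{t-1}\|x(0)-x'(0)\| .
\]
The same estimate holds from any starting time. Sending that time to $-\infty$ shows that there is at most one response. A response exists by compactness of $[0,1]^N$ and a diagonal argument.
\end{proof}

\section{The action of the reservoir on the edges of the cube}\label{app:edges}

A \emph{corner} is a point of $\{0,1\}^N$. An \emph{edge in direction $j$} joins two corners that differ only in bit $j$. A \emph{geodesic} is a directed path of edges with distinct directions. The \emph{pattern} of a vector without zero coordinates is the corner that has a $1$ exactly at its positive coordinates.

A corner is \emph{reachable} if it is the pattern of $A(a\otimes b)$ for some $a,b\in\R^\chi$. An edge or a geodesic is reachable if all its corners are. Reachability depends only on $A$. By \eqref{eq:warren}, there are at most $N^{O(\chi)}$ reachable corners, and at most $(8eN/\chi)^{2\chi}$ if $2\chi\le N$.

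\subsection{Revealing the tensors along a geodesic}

Since $\phi(0)$ and $\phi(1)$ are the coordinate vectors, a corner $s$ selects one of the four columns of each first-layer matrix. Fix a first-layer node $v$, and write its selected column as $\tau\xi$, with $\xi$ standard Gaussian in $\R^\chi$. By multilinearity,
\begin{equation}\label{eq:chain}
\hat g(s)=R(s,v)\xi,\qquad R(s,v)=\beta\,H_LH_{L-1}\cdots H_2 .
\end{equation}
The factors are defined as follows. For $2\le l\le L$, the ancestor of $v$ in layer $l$ has one child off the path to $v$. Let $b_l$ be the output of that child at $s$, and put $\beta=\prod_l\|b_l\|$. The matrix $H_l$ is the matrix of the ancestor contracted with $b_l/\|b_l\|$, where at the root we use $\tau A$.

Given the tensors off the path, the $H_l$ are independent and have independent $\mathcal N(0,\tau^2)$ entries. The matrix $H_L$ is $N\times\chi$, and the others are $\chi\times\chi$. The variable $\log\beta$ is a sum of $N-1-L$ independent copies of $Y_\chi$. Let $m_1,\dots,m_N$ be the rows of $R(s,v)$. Applying \eqref{eq:onestep} to the transposed product shows that, for $\gamma\ne\gamma'$, both $\log\|m_\gamma\|$ and $\log\dist(m_{\gamma'},\R m_\gamma)$ are sums of $N-2$ independent variables as in Lemma~\ref{lem:tail}. The first sum has mean zero. The second has $L-1$ terms of type $Y_{\chi-1}$, so its mean is at least $-\log N$.

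Now fix a geodesic $s_0,\dots,s_k$. Let $\mathcal F_i$ be generated by all tensors above the first layer and the first-layer columns selected by $s_0,\dots,s_i$. Suppose that step $i$ flips a leaf with parent $v$. All earlier corners have the opposite bit at this leaf, so none of them selects the same column of $G_v$ as $s_i$. Also $R(s_i,v)=R(s_{i-1},v)$. Calling this matrix $R_i$, we have
\begin{equation}\label{eq:fresh}
\hat g(s_i)=R_i\xi_i,
\end{equation}
where $R_i$ is $\mathcal F_{i-1}$-measurable and $\xi_i$ is standard Gaussian and independent of $\mathcal F_{i-1}$.

\subsection{Children and long edges}

Let $E$ be an edge in direction $j$, with ends $s^0,s^1$ labelled by their $j$th bit. Let $x^E(\theta)$ be the point of $E$ with $j$th coordinate $\theta\in[0,1]$. Then
\begin{equation}\label{eq:arc}
\hat g(x^E(\theta))=\cos\tfrac{\pi\theta}2\;\hat g(s^0)+\sin\tfrac{\pi\theta}2\;\hat g(s^1).
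\end{equation}
Since $\chi\ge2$, any two rows of the matrix in \eqref{eq:chain} are almost surely linearly independent. Hence, almost surely, no entry and no $2\times2$ minor of $[\hat g(s^0),\hat g(s^1)]$ vanishes. Each coordinate of \eqref{eq:arc} therefore changes sign at most once, and no two change sign together.

As $\theta$ increases, the pattern of \eqref{eq:arc} traces a reachable geodesic $\mathcal G(E)$. We call its edges the \emph{children} of $E$. Their number $\ell(E)$ is the number of coordinates in which $\hat g(s^0)$ and $\hat g(s^1)$ have opposite signs. We call $E$ \emph{long} if $\ell(E)\ge N/4$.

\begin{lemma}\label{lem:long}
Outside a negligible event, a reachable long edge exists, and every reachable long edge has at least $N/16$ long children.
\end{lemma}

\begin{proof}
\emph{Step 1: a sign symmetry.} Let $\omega_1,\dots,\omega_N$ be independent uniform signs. For each leaf $j$, multiply by $\omega_j$ those columns of its parent matrix in which the index of leaf $j$ is $1$. This preserves the law of the network and the set of reachable corners. It replaces $\hat g(s)$ by $\hat g(s)\prod_{j:s_j=1}\omega_j$.

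Condition on the original network. An edge $E$ in direction $j$ now has $\ell(E)$ children if $\omega_j=1$, and $N-\ell(E)$ children otherwise. Thus the edges of any fixed geodesic are long in the transformed network independently, each with probability at least $1/2$.

Almost surely, the pattern of $A((\cos\theta\,\one_1+\sin\theta\,\one_2)\otimes\one_1)$, $0\le\theta\le\pi$, traces a reachable geodesic of length $N$. It does not depend on $\omega$, so it contains a long edge with probability at least $1-2^{-N}$. This proves the first assertion.

\emph{Step 2: the case $\chi\le10^{-4}N$.} The transformation changes only the signs of the two vectors in \eqref{eq:arc}. The transformed $\mathcal G(E)$ is therefore one of four geodesics determined by the original network. Consider one of these that has length at least $N/4$. By Hoeffding's inequality, the probability that fewer than $N/16$ of its first $N/4$ edges are long is at most $e^{-N/32}$. A union bound over reachable edges gives the negligible probability
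\[
4N(8eN/\chi)^{2\chi}e^{-N/32}\le4Ne^{N/200-N/32}.
\]
In the remaining steps we assume $\chi>10^{-4}N$.

\emph{Step 3: the rows of $R(s,v)$ are weakly correlated.} Fix $s$ and $v$. Write $\cos(m,m')$ for the cosine of the angle between two vectors, and put
\[
q(R)=N^{-2}\sum_{\gamma,\gamma'}|\cos(m_\gamma,m_{\gamma'})|,\qquad p_0=e^{-12}.
\]
We claim that
\begin{equation}\label{eq:q}
\Pb\bigl(4q(R(s,v))>p_0\bigr)\le2e^{-3N}.
\end{equation}
Let $H=H_{L-1}\cdots H_2$. For a fixed unit vector $w$, Lemma~\ref{lem:tail} gives
\[
\Pb\bigl(\bigl|\log\|Hw\|\bigr|\ge L/10\bigr)\le2e^{-\chi L/2000}.
\]
Apply this to the coordinate vectors and to a $\frac12$-net of the unit sphere with at most $5^\chi$ points. Outside an event of probability $2(5^\chi+\chi)e^{-\chi L/2000}\le e^{-3N}$,
\[
\rho:=\|H\|/\|H\|_\HS\le2e^{L/5}\chi^{-1/2}\le N^{-1/5},
\]
because $e^{L/5}\le N^{0.29}$.

Condition on such an $H$. Up to a common factor, the rows $m_\gamma$ are independent copies of $H^\top\zeta$, with $\zeta$ standard Gaussian. The variable $\|H^\top\zeta\|^2$ has mean $\|H\|_\HS^2$ and variance at most $2\|H\|^2\|H\|_\HS^2$. Chebyshev's inequality gives $\Pb(\|H^\top\zeta\|<\frac12\|H\|_\HS)\le4\rho^2$. For a fixed unit vector $w$ we have $\Ex|\langle H^\top\zeta,w\rangle|\le\|H\|$, and so
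\[
\Ex|\cos(H^\top\zeta,w)|\le2\rho+4\rho^2\le6N^{-1/5}.
\]
Let $U_\gamma=N^{-1}\sum_{\gamma'<\gamma}|\cos(m_\gamma,m_{\gamma'})|\in[0,1]$. Given the earlier rows, $U_\gamma$ has mean at most $6N^{-1/5}$. By convexity $N^{U_\gamma/5}\le1+N^{1/5}U_\gamma$, so $N^{U_\gamma/5}$ has conditional mean at most $7$. Therefore
\[
\Pb\Bigl(\sum_\gamma U_\gamma>p_0N/10\Bigr)\le7^NN^{-p_0N/50}\le e^{-3N}.
\]
Since $q=(1+2\sum_\gamma U_\gamma)/N$, this proves \eqref{eq:q}.

\emph{Step 4: a fixed geodesic.} Fix a geodesic of length $N/4$, with edges $E_i$. By \eqref{eq:fresh},
\[
1-\frac{2\ell(E_i)}N=\frac1N\sum_\gamma\sign\bigl(\hat g_\gamma(s_{i-1})\bigr)\sign\langle m_\gamma,\xi_i\rangle,
\]
where the $m_\gamma$ are the rows of $R_i$. The signs of $\langle m,\xi_i\rangle$ and $\langle m',\xi_i\rangle$ have correlation $\frac2\pi\arcsin\cos(m,m')$, which has modulus at most $|\cos(m,m')|$. Given $\mathcal F_{i-1}$, the displayed variable thus has second moment at most $q(R_i)$. If $E_i$ is not long, the variable exceeds $1/2$. This has conditional probability at most $4q(R_i)$.

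It follows that the event ``$E_i$ is not long and $4q(R_i)\le p_0$'' has conditional probability at most $p_0$. Together with \eqref{eq:q}, this bounds the probability that the geodesic has fewer than $N/16$ long edges by
\[
2^{N/4}p_0^{3N/16}+\tfrac N2e^{-3N}\le e^{-N}.
\]

\emph{Step 5: the geodesic $\mathcal G(E)$.} Replace $A$ by $\Pi A$, where $\Pi$ is an independent uniform signed permutation matrix. This preserves the law of the network. It also preserves every number $\ell(E)$, and hence the set of long edges. It moves $\mathcal G(E)$ by a uniform automorphism of the cube.

These automorphisms act transitively on geodesics of a given length. Given an original network in which $E$ is long, the first $N/4$ children of $E$ in the transformed network therefore form a uniformly random geodesic. Averaging Step 4 over geodesics, the probability that $E$ is long and has fewer than $N/16$ long children is at most $e^{-N}$. The cube has $N2^{N-1}$ edges, and the union of these events is negligible.
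\end{proof}

\subsection{Regular edges}

A corner $s$ is \emph{regular} if $\mu^3\le|\hat g_\gamma(s)|\le\mu^{-2}$ for all $\gamma$. An edge is \emph{regular} if both its ends are regular and every $2\times2$ minor of $[\hat g(s^0),\hat g(s^1)]$ has modulus at least $\mu^6$.

\begin{lemma}\label{lem:regular}
Outside a negligible event, every reachable geodesic has at most $N/32$ edges that are not regular.
\end{lemma}

\begin{proof}
Call a matrix with rows $m_\gamma$ \emph{balanced} if
\[
\|m_\gamma\|\le\mu^{-1}\quad\text{and}\quad\dist(m_{\gamma'},\R m_\gamma)\ge\mu^2\qquad\text{for all }\gamma\ne\gamma'.
\]
We first show that, outside a negligible event, $R(s,v)$ is balanced for all reachable $s$ and all $v$. Fix $\gamma\ne\gamma'$ and condition on the other rows of $A$. By \eqref{eq:warren} applied to these rows, the reachable corners lie in a set of $N^{O(\chi)}$ corners determined by the conditioning, in which bits $\gamma$ and $\gamma'$ are left free. For each fixed $s$, rows $\gamma$ and $\gamma'$ of $R(s,v)$ are independent of the conditioning. The description following \eqref{eq:chain}, Lemma~\ref{lem:tail} and \eqref{eq:union} now give the claim, since $\mu/N\ge\mu^2$.

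Next, without conditioning, fix any geodesic $s_0,\dots,s_k$. Say that step $i$ \emph{fails} if $R_i$ is balanced and one of the following occurs:
\begin{itemize}
\item $s_i$ is not regular;
\item $s_{i-1}$ is regular and some $2\times2$ minor of $[\hat g(s_{i-1}),\hat g(s_i)]$ has modulus less than $\mu^6$.
\end{itemize}
Condition on $\mathcal F_{i-1}$ and suppose that $R_i$ is balanced. By \eqref{eq:fresh}, each $\hat g_\gamma(s_i)$ is a centred Gaussian with standard deviation in $[\mu^2,\mu^{-1}]$. It violates each of its two bounds with probability at most $\mu$. Each minor has the form
\[
\bigl\langle\hat g_\gamma(s_{i-1})m_{\gamma'}-\hat g_{\gamma'}(s_{i-1})m_\gamma,\ \xi_i\bigr\rangle .
\]
If $s_{i-1}$ is regular, this Gaussian has standard deviation at least $\mu^3\mu^2$, so its modulus is less than $\mu^6$ with probability at most $\mu$. Thus step $i$ fails with conditional probability at most $N^2\mu$.

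The probability of at least $N/64$ failures is consequently at most $(N^3\mu)^{N/64}\le N^{-3N}$. There are at most $N^{2N}$ geodesics. Outside a negligible event, all of them have fewer than $N/64$ failures.

On a reachable geodesic every $R_i$ is balanced. Its $i$th edge, for $i\ge2$, is therefore regular unless step $i-1$ or step $i$ fails. At most $1+2(N/64-1)\le N/32$ of its edges are not regular.
\end{proof}

\section{Failure of the echo state property above the threshold}\label{app:above}

The rest of the argument is deterministic. Assume \eqref{eq:crude} and the conclusions of Lemmas~\ref{lem:long} and~\ref{lem:regular}. Let $\delta\ge\eps$, and put
\[
S=\lambda\mu^9,\qquad\eta=e^{-S/2}.
\]
Since $\mu\ge e^{-\delta N/40}$ and $\delta N\ge K\sqrt{N\log N}$, we have
\begin{equation}\label{eq:S}
S\ge4e^{\delta N/2},\qquad \eta\le\mu^6,\qquad \tfrac\pi2\lambda e^{2N}\sqrt N\,\eta\le1 .
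\end{equation}
The last two inequalities follow from the first, which gives $\eta\le\exp(-2e^{\delta N/2})$.

For an edge $E$ in direction $j$ with an end $s$, define its \emph{tube} by
\[
\mathcal T_E=\{x\in[0,1]^N:\ |x_k-s_k|\le\eta\ \text{for all }k\ne j\}.
\]
A \emph{crossing} of $E$ is a continuous path in $\mathcal T_E$ on which $x_j$ takes a value at most $\eta$ and a value at least $1-\eta$.

\begin{lemma}\label{lem:cover}
Let $E'$ be a child of a regular edge $E$, and let $\|Wu\|_\infty\le e^{\delta N/2}$. Every crossing of $E$ has a subpath that the map $x\mapsto f(g(x)+Wu)$ sends to a crossing of $E'$.
\end{lemma}

\begin{proof}
Write $\hat g_\gamma(x^E(\theta))=\langle w_\gamma,\phi(\theta)\rangle$, where $w_\gamma=(\hat g_\gamma(s^0),\hat g_\gamma(s^1))$ has norm at most $\sqrt2\mu^{-2}$. Let
\[
I_\gamma=\{\theta\in[0,1]:\ |\langle w_\gamma,\phi(\theta)\rangle|\le\mu^9\}.
\]
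These sets are pairwise disjoint. Indeed, if $\theta\in I_\gamma\cap I_{\gamma'}$, then computing in an orthonormal basis that contains $\phi(\theta)$ gives $|\det(w_\gamma,w_{\gamma'})|\le2\sqrt2\mu^7<\mu^6$. The sets also avoid $[0,\mu^6]$ and $[1-\mu^6,1]$, where $|\langle w_\gamma,\phi(\theta)\rangle|\ge\mu^3-3\mu^4>\mu^9$.

Let $\gamma$ be the direction of $E'$. The two entries of $w_\gamma$ have opposite signs, so $\langle w_\gamma,\phi(\theta)\rangle$ is monotone. Thus $I_\gamma$ is an interval, and this function takes the values $\mu^9$ and $-\mu^9$ at its two ends. On $I_\gamma$, every other coordinate of \eqref{eq:arc} has modulus greater than $\mu^9$ and has the sign prescribed by $E'$.

Let $j$ be the direction of $E$. For $x\in\mathcal T_E$, \eqref{eq:crude} and \eqref{eq:S} give
\[
\|g(x)+Wu-\lambda\hat g(x^E(x_j))\|_\infty\le1+S/4\le S/2 .
\]
Hence $\hat g_k(x^E(x_j))\ge\mu^9$ implies that coordinate $k$ of the image of $x$ is at least $f(S/2)\ge1-\eta$. Likewise, $\hat g_k(x^E(x_j))\le-\mu^9$ implies that it is at most $\eta$.

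Since $\eta\le\mu^6$, a crossing of $E$ has a subpath on which the range of $x_j$ is exactly $I_\gamma$. The image of this subpath is a crossing of $E'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Call an edge \emph{good} if it is reachable, long and regular. By Lemmas~\ref{lem:long} and~\ref{lem:regular}, every reachable long edge has at least $N/16-N/32=N/32$ good children. In particular, good edges exist. Form a finite directed graph whose vertices are the good edges, with an arrow from each to its good children.

Fix an input satisfying \eqref{eq:input} and a walk $(E_t)_{t\in\Z}$ in this graph. The edge $E_{-n}$ is a crossing of itself. Applying Lemma~\ref{lem:cover} repeatedly gives a solution of \eqref{eq:dyn} with $x(t)\in\mathcal T_{E_t}$ for $-n\le t\le n$. The tubes are compact, so a diagonal argument gives a response with
\begin{equation}\label{eq:shadow}
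x(t)\in\mathcal T_{E_t}\qquad\text{for all }t\in\Z.
\end{equation}

Suppose that two children of $E$ have $k$ edges strictly between them on $\mathcal G(E)$. In each of the corresponding $k$ coordinates, the two children are constant and take opposite values. Their tubes are therefore at distance at least $(1-2\eta)\sqrt k$.

Choose $E$ in a strongly connected component from which no arrow leaves. Let $E'$ and $E''$ be its first and last good children. Their tubes are at distance at least
\[
(1-2\eta)\sqrt{N/32-2}\ge\sqrt N/6 .
\]
Both $E'$ and $E''$ lie on directed cycles. Take two periodic walks that are at $E'$ and at $E''$ at time $0$, and let $p$ be a common period. The responses given by \eqref{eq:shadow} are at distance at least $\sqrt N/6$ at all times in $p\Z$. Both versions of the ESP therefore fail.

Finally, for each good edge retain every second one of its good children. This leaves at least $N/64$ children, whose tubes are at pairwise distance at least $1-2\eta\ge1/2$. Take a left-infinite walk that ends at $E_0=E$. Continue it through retained children for $n$ steps, and arbitrarily afterwards. There are at least $(N/64)^n$ choices for these $n$ steps. At the first time at which two choices differ, the responses \eqref{eq:shadow} are at distance at least $1/2$.
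\end{proof}

\begin{thebibliography}{99}

\bibitem{Jaeger} H. Jaeger, The ``echo state'' approach to analysing and training recurrent neural networks, GMD Report 148 (2001).

\bibitem{Maass} W. Maass, T. Natschl\"ager and H. Markram, Real-time computing without stable states, \emph{Neural Comput.} \textbf{14}, 2531 (2002).

\bibitem{Yildiz} I. B. Yildiz, H. Jaeger and S. J. Kiebel, Re-visiting the echo state property, \emph{Neural Netw.} \textbf{35}, 1 (2012).

\bibitem{Manjunath} G. Manjunath and H. Jaeger, Echo state property linked to an input, \emph{Neural Comput.} \textbf{25}, 671 (2013).

\bibitem{Massar} M. Massar and S. Massar, Mean-field theory of echo state networks, \emph{Phys. Rev. E} \textbf{87}, 042809 (2013).

\bibitem{Wainrib} G. Wainrib and M. Galtier, A local echo state property through the largest Lyapunov exponent, arXiv:1402.1619.

\bibitem{Sato} Sato \emph{et al.} (2025), work on matrix product state reservoir computing, as described in \cite{SCS} (reference 39 there).

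\bibitem{SCS} D. Sasaki, C.-C. Chen and T. Sogabe, Tree tensor network reservoir computing: hierarchical ensemble with invariant phase boundaries, arXiv:2607.24127.

\bibitem{Sakai} R. Sakai and K. Suzuki, Low-entanglement tensor-network reservoir computing with memory provided by width, arXiv:2612.06309.

\bibitem{Wang} S.-T. Wang, Z. Liu and L.-W. Yu, Gaussian universality and its breakdown in tensor-network machine learning, arXiv:2610.06080.

\bibitem{Cohen} J. E. Cohen and C. M. Newman, The stability of large random matrices and their products, \emph{Ann. Probab.} \textbf{12}, 283 (1984).

\bibitem{Hanin} B. Hanin and M. Nica, Products of many large random matrices and gradients in deep neural networks, arXiv:1812.05994.

\bibitem{Caesar} A. Caesar, Finite-width shift of the edge of chaos in deep neural networks, arXiv:2611.06582.

\bibitem{Jeon} J. Jeon and J. Kim, Rank as a memory dial: structure and limits of low-rank echo state networks, arXiv:2612.05144.

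\bibitem{Warren} H. E. Warren, Lower bounds for approximation by nonlinear manifolds, \emph{Trans. Amer. Math. Soc.} \textbf{133}, 167 (1968).

\bibitem{GJ} P. W. Goldberg and M. R. Jerrum, Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers, \emph{Mach. Learn.} \textbf{18}, 131 (1995).

\bibitem{BBCL} T. Bloom, L. Bos, J.-P. Calvi and N. Levenberg, Polynomial interpolation and approximation in $\mathbb C^d$, \emph{Ann. Polon. Math.} \textbf{106}, 53 (2012).

\bibitem{AP} J. M. Altschuler and P. A. Parrilo, Kernel approximation on algebraic varieties, arXiv:2106.02755.

\bibitem{Nishimori} H. Nishimori, Internal energy, specific heat and correlation function of the bond-random Ising model, \emph{Prog. Theor. Phys.} \textbf{66}, 1169 (1981).

\bibitem{BGMY} L. Block, J. Guckenheimer, M. Misiurewicz and L.-S. Young, Periodic points and topological entropy of one dimensional maps, in \emph{Global Theory of Dynamical Systems}, Lecture Notes in Math. \textbf{819}, 18 (Springer, 1980).

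\bibitem{CPSS} V. Chatziafratis, I. Panageas, C. Sanford and S. A. Stavroulakis, On scrambling phenomena for randomly initialized recurrent networks, arXiv:2210.05212.

\bibitem{Trefethen} L. N. Trefethen, \emph{Approximation Theory and Approximation Practice} (SIAM, 2013).

\end{thebibliography}

\end{document}
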